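# A SHORT PROOF OF GLOBAL CONVERGENCE OF A CHIP METHOD FOR MULTIOBJECTIVE PROGRAMS WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 65H20, 90C29, 90C30.

Keywords and phrases: CHIP method, global convergence, multiobjective program, Slater's condition.

## Abstract

We give a short proof of the theorem of Chang, Su and Wang that, from almost every interior starting point, their combined homotopy interior point (CHIP) path is bounded and approaches the Karush-Kuhn-Tucker points of a multiobjective program with variable weights. We assume $C^3$ data, convex constraints with a strictly feasible point, and a sign condition on the objective gradients at infinity. A single inequality gives the boundedness. The original linear independence assumption is not needed, and the sign condition is weaker than the original coercivity assumption.

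## 1. Introduction

Let $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ be $C^3$ maps on $R^n$. We study the multiobjective program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1.1}$$

Lin, Zhu and Sheng [6] scalarized (1.1) and optimized over the weights as well as over $x$. This leads to the following notion.

**Definition 1.1.** A *minimal weak efficient solution* of (1.1) is the $x$-component of a solution of

$$\min_{x,\lambda}\ \lambda^Tf(x)\quad\text{s.t.}\quad g(x)\le0,\quad \lambda\ge0,\quad \sum_{i=1}^p\lambda_i=1. \tag{1.2}$$

The CHIP method of [6] solves the Karush-Kuhn-Tucker (KKT) system of (1.2) when the feasible set is bounded. Chang, Su and Wang [1] extended it to unbounded sets under a coercivity condition. They bound the $x$-component of the homotopy path, and refer to arguments in [6] for the existence of the path, the bounds on the multipliers and the convergence. Related results are those of Xu, Yu and Feng [11] for variational inequalities on unbounded convex sets, and those of Zhao, Zhang and Liu [12] and Ogunleye et al. [9] for more general multiobjective programs. As in [9], *global convergence* means that the path has accumulation points as the homotopy parameter tends to zero, and that all of them solve the KKT system.

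The customary proof of such a theorem can be seen in the recent paper [9], which uses a different homotopy and allows nonconvex constraints. It obtains the path from the rank of a block Jacobian and the parametrized Sard theorem. It then supposes that some multipliers diverge along a sequence, separates them from the bounded ones, and reaches a contradiction case by case from assumptions on the active constraint gradients.

We prove the whole theorem of [1], including the parts referred to [6], with both steps shortened. The paths are the level curves of one explicit map, so the ordinary Sard theorem suffices. Boundedness follows from one inequality, (2.6), evaluated at two points. There are no divergent sequences, active index sets or cases on the limit of the homotopy parameter, and linear independence is never used.

The ingredients have earlier sources. Following a regular level curve of an explicit map is the idea of Hirsch [3] and of Kellogg, Li and Yorke [5]. The first evaluation of (2.6) is a condensed form of the estimate for $x$ in [1, Lemma 2.2]. The second adapts the classical bound on Lagrange multipliers by a Slater point, usually credited to Uzawa; see [8], and see [2] for related bounds in interior point methods. What shortens the proof is to use the *starting point of the homotopy* as the Slater point. The term of (2.6) that is singular at $t=1$ then becomes nonnegative and can be discarded, which bounds all the inequality multipliers along the whole path at once.

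## 2. Main Results

Put $\Omega=\{x:g(x)\le0\}$, $\Omega^0=\{x:g(x)<0\}$, $e=(1,\dots,1)^T\in R^p$, and

$$\Lambda^+=\{\lambda\ge0:e^T\lambda=1\},\qquad \Lambda^{++}=\{\lambda>0:e^T\lambda=1\}.$$

Inequalities between vectors and the product $a\times b$ of vectors are componentwise. The matrices $\nabla f$ and $\nabla g$ have the gradients as columns. We write $R^k_+$ and $R^k_{++}$ for the nonnegative and positive orthants.

Let $w=(x,\lambda,y,z,\xi)$. A *starting point* is a point

$$w^0=(x^0,\lambda^0,0,z^0,\xi^0)\in\Omega^0\times\Lambda^{++}\times\{0\}\times R^{m+p}_{++},$$

and "almost every" refers to Lebesgue measure on the affine hull of this set. The homotopy of [1] is

$$H_{w^0}(w,t)=\begin{pmatrix}(1-t)(\nabla f(x)\lambda+\nabla g(x)z)+t(x-x^0)\\ (1-t)(f(x)-\xi)-ye+t(\lambda-\lambda^0)\\ 1-e^T\lambda\\ z\times g(x)-t\,z^0\times g(x^0)\\ \xi\times\lambda-t\,\xi^0\times\lambda^0\end{pmatrix}. \tag{2.1}$$

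We consider it on $W\times(0,1]$, where $W=\Omega\times\Lambda^+\times R\times R^{m+p}_+$, and denote its zero set there by $Z$. Setting $t=0$ in the formula gives the KKT system of (1.2):

$$H_{w^0}(w,0)=0,\qquad w\in W. \tag{2.2}$$

The assumptions of [1] are as follows.

- **(A1)** $\Omega^0\ne\emptyset$.
- **(A2)** At each point of $\Omega\setminus\Omega^0$, the gradients of the active constraints are linearly independent.
- **(A3)** Each $g_i$ is convex.
- **(A4)** For some $\eta\in\Omega$ and every $i$, $(x-\eta)^T\nabla f_i(x)\to+\infty$ as $\|x\|\to\infty$.

We use only (A1), (A3) and the following consequence of (A4), which also holds whenever $\Omega$ is nonempty and bounded.

- **(A4′)** For some $\eta\in\Omega$ and every $i$, $(x-\eta)^T\nabla f_i(x)\ge0$ for all $x\in\Omega$ of sufficiently large norm.

Besides the implicit function theorem, we need two standard facts.

- *Sard's theorem* [10]. The critical values of a $C^2$ map from an open subset of $R^{d+1}$ to $R^d$ form a null set.
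- *Classification of curves* [4, 7]. A connected one-dimensional $C^2$ manifold, possibly with boundary, is diffeomorphic to a circle or an interval.

To treat all inequality constraints together, put $q=m+p$ and

$$u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad v=\begin{pmatrix}z\\ \xi\end{pmatrix},\quad c=\begin{pmatrix}0\\ e\end{pmatrix},\quad F(u)=\begin{pmatrix}\nabla f(x)\lambda\\ f(x)\end{pmatrix},\quad G(u)=\begin{pmatrix}g(x)\\ -\lambda\end{pmatrix}.$$

Let $L(u,v)=F(u)+\nabla G(u)v$, and let $E$ be the hyperplane $c^Tu=1$. The equation $H_{w^0}=0$ says that $u\in E$ and

$$(1-t)L(u,v)-yc+t(u-u^0)=0,\qquad v\times G(u)-t\,v^0\times G(u^0)=0. \tag{2.3}$$

Multiplying the first equation by $c^T$ gives

$$y=Y(u,v,t):=\frac{1-t}{p}\,c^TL(u,v). \tag{2.4}$$

The starting points correspond to the pairs $(u^0,v^0)$ in

$$D=\{(u,v)\in E\times R^q:\ G(u)<0,\ v>0\}.$$

On $Z$, the second equation of (2.3) makes every $v_iG_i(u)$ negative, so $(u,v)\in D$. At $t=1$, (2.4) and (2.3) give in turn $y=0$, $u=u^0$ and $v=v^0$. Thus $(w^0,1)$ is the only point of $Z$ with $t=1$.

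We first obtain the path.

**Lemma 2.1.** *Assume* (A1). *For almost every starting point $w^0$, zero is a regular value of $H_{w^0}$, and $Z$ is a one-dimensional $C^2$ manifold whose only boundary point is $(w^0,1)$.*

**Proof.** Define the $C^2$ map $\Phi:E\times R^q\times(0,\infty)\to E\times R^q$ by

$$\Phi(u,v,t)=\Big(u+\frac{(1-t)L(u,v)-Y(u,v,t)\,c}{t},\ \ \frac{v\times G(u)}{t}\Big).$$

It does not depend on $w^0$. The map $\varphi(u,v)=\Phi(u,v,1)=(u,\,v\times G(u))$ is a diffeomorphism of $D$ onto an open subset of $E\times R^q$, since it is inverted by dividing by the numbers $G_i(u)$. Diffeomorphisms preserve null sets. By Sard's theorem, $a=\varphi(u^0,v^0)$ is therefore a regular value of $\Phi$ for almost every starting point. Fix such a point.

For $u\in E$, the pair of left-hand sides in (2.3) equals

$$t(\Phi-a)+(Y-y)(c,0). \tag{2.5}$$

In view of (2.4), $Z$ is the graph of $Y$ over the level set $\{\Phi=a\}$ in $D\times(0,1]$. This regular level set is one-dimensional, and it meets $t=1$ transversally because $\varphi$ is a diffeomorphism. So $Z$ is a $C^2$ manifold with boundary $Z\cap\{t=1\}=\{(w^0,1)\}$.

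Finally, the derivative of $H_{w^0}$ is onto at each point of $Z$. Indeed, by (2.5), the variations that preserve $u\in E$ and $y=Y$ produce all of $c^\perp\times R^q$. Varying $y$ produces $(c,0)$, and moving $u$ off $E$ changes the remaining component $1-c^Tu$. □

The next lemma holds for every starting point and for the entire zero set.

**Lemma 2.2.** *Assume* (A1), (A3) *and* (A4′). *Then $Z$ is bounded.*

**Proof.** Put $\alpha=-G(u^0)^Tv^0>0$. It suffices to consider $(w,t)\in Z$ with $t<1$. Let $\bar u\in\Omega\times\Lambda^+$. Convexity of the $G_i$ and the second equation of (2.3) give

$$(u-\bar u)^T\nabla G(u)v\ \ge\ (G(u)-G(\bar u))^Tv\ =\ -t\alpha+\sum_{i=1}^q v_i|G_i(\bar u)|.$$

Multiply the first equation of (2.3) by $(u-\bar u)^T/(1-t)$. Since $(u-\bar u)^Tc=0$, we obtain

$$\frac{t}{1-t}(u-\bar u)^T(u-u^0)+(u-\bar u)^TF(u)+\sum_{i=1}^q v_i|G_i(\bar u)|\ \le\ t\alpha. \tag{2.6}$$

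First take $\bar u=(\eta,\lambda)$ and drop the last sum:

$$\frac{t}{1-t}(x-\eta)^T(x-x^0)+\sum_{i=1}^p\lambda_i\,(x-\eta)^T\nabla f_i(x)\ \le\ t\alpha.$$

Choose $\rho$ so that every $x\in\Omega$ with $\|x\|>\rho$ satisfies the inequalities in (A4′) and $(x-\eta)^T(x-x^0)>\alpha$. For such $x$ the left-hand side would exceed $t\alpha$. Hence $u$ lies in the compact set $K=\{x:\|x\|\le\rho\}\times\Lambda^+$.

Now take $\bar u=u^0$. The first term of (2.6) is nonnegative, so

$$\sum_{i=1}^q v_i|G_i(u^0)|\ \le\ \alpha+\max_{u'\in K}\,(u^0-u')^TF(u').$$

As $v\ge0$ and $G(u^0)<0$, this bounds $v$. Then (2.4) bounds $y$. □

Since (A4) implies (A4′), the following theorem contains that of [1].

**Theorem 2.3.** *Let $f$ and $g$ be $C^3$, and assume* (A1), (A3) *and* (A4′). *For almost every starting point $w^0$, the following statements hold.*

1. *Zero is a regular value of $H_{w^0}$, and $Z$ is a bounded set consisting of $C^2$ curves.*
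2. *The component $\Gamma_{w^0}$ of $Z$ containing $(w^0,1)$ is a curve $(w(s),t(s))$, $0\le s<\infty$, that starts at $(w^0,1)$. Along it $x\in\Omega^0$ and $\lambda,z,\xi>0$, and $t(s)\to0$ as $s\to\infty$.*
3. *As $s\to\infty$, $w(s)$ has at least one accumulation point, and every accumulation point solves the KKT system* (2.2). *If $\Gamma_{w^0}$ has finite length, then $w(s)$ converges to a solution of* (2.2).

**Proof.** Statement 1 follows from the two lemmas. The connected manifold $\Gamma_{w^0}$ has exactly one boundary point, so it is diffeomorphic to $[0,\infty)$. This gives the parametrization, and the strict inequalities hold because $(u,v)\in D$ on $Z$.

Let $0<\varepsilon<1$. The set $Z\cap\{t\ge\varepsilon\}$ is closed and bounded, and $\Gamma_{w^0}$ is closed in $Z$. Hence $\Gamma_{w^0}\cap\{t\ge\varepsilon\}$ is compact, and so is the corresponding set of parameters $s$. Thus $t(s)<\varepsilon$ for all large $s$, which proves statement 2.

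Being bounded, $w(s)$ has accumulation points. Each satisfies (2.2), because $W$ is closed, $t(s)\to0$, and (2.1) is continuous at $t=0$. If the length is finite, then $w(s)$ satisfies the Cauchy criterion as $s\to\infty$, and so converges. □

**Remark 2.4.** If the $f_i$ are also convex, then (2.2) shows that at any accumulation point $w^*$, the point $x^*$ minimizes $(\lambda^*)^Tf$ on $\Omega$. It is therefore weakly efficient for (1.1). As in [1], the theorem concerns the KKT system of (1.2), and it does not assert global optimality in that nonconvex problem.
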